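# A Sharp Pruning Threshold for the Sparse Bayesian Classifier in the Sparse Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Bayesian classifier of Uda and Kabashima averages over perceptrons with $K$ active components out of $N$. It is optimal when $K$ matches the teacher's number $k$, and we determine how far $K$ can be reduced. We assume Gaussian inputs, a Gauss–Bernoulli teacher and a step activation with known positive label noise. We take $1\ll k\ll N$ and $K\sim ck$, with order $k\ln(N/k)$ examples. First, we prove an explicit free energy formula for every $c>0$. It yields a threshold $c_*<1$: the classifier is asymptotically Bayes optimal if and only if $c\ge c_*$, and replica symmetry is broken for every $c<c_*$. Just below $c_*$, after a vanishing randomization of the likelihood, the posterior vote follows a generalized arcsine law. Finally, we find the least number $b_*k<c_*k$ of components that any optimal classifier must read. With a suitably softened activation, a single posterior sample attains this bound.

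**Keywords:** Bayes prediction, pruning, model mismatch, replica symmetry breaking, Gibbs learning

## 1. Introduction

When a label depends on a few of many measured components, a classifier must decide how many components to keep. Uda and Kabashima [1] studied this question for the sparse Bayesian classifier (SBC), whose prior keeps exactly $K=NC$ of the $N$ components. Their teacher has about $k=NC_{\rm t}$ relevant components. A replica symmetric (RS) calculation led them to three observations:

- The error of the SBC is smallest at $C=C_{\rm t}$.
- Replica symmetry can break for small $C$.
- The error of Gibbs learning, which uses one posterior sample, is not smallest at $C=C_{\rm t}$.

They did not analyze the broken phase. The difficulty is that for $C\ne C_{\rm t}$ the posterior has neither the Nishimori symmetry nor any convexity.

Our aim is to determine how far the pruning can be pushed. We do so for the noisy step activation of ref. [1], in the limit $C_{\rm t}\to0$ with order $k\ln(N/k)$ examples and $K$ proportional to $k$. In this limit the SBC is optimal exactly when the entropy $\ln\binom NK$ of its pruning vector is, to leading order, at least the mutual information between the teacher and the training data. This gives a threshold strictly below $C_{\rm t}$. Above it the limiting error is independent of $C/C_{\rm t}$. Below it replica symmetry is broken, and it is there that Gibbs learning performs best.

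The closest rigorous work on sparse teachers assumes a matched prior. Barbier et al. [2] proved the RS formula at fixed $C_{\rm t}$. Luneau, Barbier and Macris [3] obtained the mutual information for bounded weights and $C_{\rm t}\asymp N^{-\lambda}$ with $\lambda<1/9$, and they conjectured the corresponding generalization error. Our eq. (4) is the continuous analogue of their formula for discrete weights. Niles-Weed and Zadik [4] treated noiseless teachers with binary weights, and Takeuchi [5] analyzed message passing at sublinear sparsity.

With a freely chosen number of active components, replica calculations exist for regression [6] and for random labels [7]. In the latter the RS solution is found to be unstable. Recent exact formulas for Ising and spherical perceptrons [8] concern random patterns at fixed density. To our knowledge, the threshold for a mismatched number of components and the behavior below it are new.

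Section 2 defines the model and states the threshold theorem. Section 3 evaluates the free energy, and section 4 derives the threshold from it. Section 5 treats Gibbs learning, and section 6 is a summary.

## 2. The Classifier in the Sparse Limit

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z$ be a standard normal variable. Let $\Theta$ be the step function. Fix $0<\kappa<1/2$ and put

$$
f(u)=\kappa+\eta\,\Theta(u),\qquad \eta=1-2\kappa,\qquad \beta=\ln\frac{1-\kappa}{\kappa}. \tag{1}
$$

The components of the teacher are independently $0$ with probability $1-k/N$ and standard normal otherwise. We normalize the teacher to a unit vector $w_o$ and call its support $S$. The $M$ inputs $x^\mu$ are independent standard Gaussian vectors, and the label $y^\mu=\pm1$ has probability $f(y^\mu w_o\cdot x^\mu)$. Only the direction of an input matters in eq. (1), so spherical inputs give the same model.

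The prior of the SBC chooses a uniform set $J$ of $K$ components and a uniform unit vector $w$ supported on $J$. The posterior weights this prior by $\prod_\mu f(y^\mu w\cdot x^\mu)$, and $\langle\cdots\rangle$ denotes its average. The SBC predicts the sign of $\langle{\rm sign}(w\cdot x)\rangle$. Gibbs learning predicts ${\rm sign}(w\cdot x)$ for one posterior sample $w$.

Their misclassification probabilities, averaged over all randomness, are $\epsilon^{\rm SBC}$ and $\epsilon^{\rm Gibbs}$. A single unit vector with $w\cdot w_o=R$ has error

$$e(R)=\kappa+\frac\eta\pi\arccos R .$$

Unless stated otherwise, limits refer to the *sparse limit*

$$
k\to\infty,\quad \frac kN\to0,\quad \frac Kk\to c\in(0,\infty),\quad \frac Mn\to a\in(0,\infty),\qquad n=k\ln\frac Nk . \tag{2}
$$

No rate is imposed on $k/N$. Define $\Lambda$ on $[0,1]$ by

$$
\Lambda(b)=\mathbb E[z^2;\,|z|>\tau],\qquad b=\mathbb P(|z|>\tau). \tag{3}
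$$

It is strictly concave, with $\Lambda'(b)=\tau^2$. In probability, $|S|/k\to1$, and the sum of the $\lfloor bk\rfloor$ largest $w_{ol}^2$ tends to $\Lambda(b)$ uniformly in $b$. We may therefore analyze the posterior along an arbitrary deterministic sequence of teachers with these properties, and average afterwards. We write $w^{(b)}$ for the normalized restriction of $w_o$ to its $\lfloor bk\rfloor$ components of largest modulus.

For $0\le q<1$ put

$$\gamma_q=\sqrt{\frac q{1-q}},\qquad P_q(u)=\kappa+\eta\Phi(\gamma_qu),\qquad H(q)=\mathbb E\,h_2(P_q(z)),$$

where $h_2$ is the binary entropy in nats. Set $H(1)=h_2(\kappa)$ and

$$
L(b)=b+a\,[H(\Lambda(b))-H(1)],\qquad c_*=\min_{0\le b\le1}L(b). \tag{4}
$$

Lemma 3 shows that the minimizer $b_*$ is unique and that $0<b_*<c_*<1$. Put $q_*=\Lambda(b_*)$, $\gamma_*=\gamma_{q_*}$ and $\epsilon_*=e(\sqrt{q_*})$.

Writing $w_S$ for the restriction of $w$ to $S$, we use the order parameters

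$$
\theta(w)=(b,Q,R)=\big(|J\cap S|/k,\ |w_S|^2,\ w\cdot w_o\big). \tag{5}
$$

**Theorem 1.** *Consider the activation (1) in the limit (2). Let $w,w'$ be independent posterior samples.*

1. *The error of every learning rule has limit inferior at least $\epsilon_*$.*
2. *If $c\ge c_*$, then $\epsilon^{\rm SBC}\to\epsilon_*$. Moreover $\theta(w)\to(b_*,q_*,q_*)$ and $w\cdot w'\to q_*$ in probability.*
3. *If $c<c_*$, then $\liminf\epsilon^{\rm SBC}>\epsilon_*$. Replica symmetry is broken: along no subsequence do $\theta(w)$ and $w\cdot w'$ both converge in probability to constants.*

## 3. Free Energy Analysis

### 3.1 The variational formula

We treat a general potential, because we will need to perturb it. Attach to the examples i.i.d. marks $\omega_\mu$, independent of everything else. Call $\ell(\omega,s,s')$ *admissible* if $\ell=\ell_0+\ell_1\Theta(s+s')$, where $\ell_0$ and $\ell_1$ are bounded and are Lipschitz in $(s,s')$ uniformly in $\omega$. Define

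$$
U(w)=\sum_{\mu}\ell(\omega_\mu,\,y^\mu w_S\cdot x^\mu,\,y^\mu w_{S^c}\cdot x^\mu),\qquad
Z(\mathcal A)=\sum_{|J|=K}\int_{\theta(w)\in\mathcal A}e^{-U(w)}\,d\sigma_J(w), \tag{6}
$$

where $\sigma_J$ is the uniform probability on the unit sphere of $\mathbb R^J$. Write $Z=Z(\mathbb R^3)$. By the Cauchy–Schwarz inequality, every $\theta(w)$ lies within $o(1)$ of the compact set

$$\Omega=\{0\le b\le\min(c,1),\ 0\le Q\le1,\ R^2\le Q\Lambda(b)\}.$$

For fixed $w$, the law of $s=y\,w_S\cdot x$ depends only on $(Q,R)$. The other argument is $s'=\sqrt{1-Q}\,z$, with $z$ independent of $(\omega,s)$. Put

$$
\Gamma(\theta,m)=\mathbb E\ln\mathbb E_z e^{-m\ell(\omega,s,s')},\qquad
\Psi(\theta)=\inf_{0<m\le1}\frac{c-b+a\Gamma(\theta,m)}{m}. \tag{7}
$$

This has the form of the free energy of a random energy model [9], with $m$ as the Parisi parameter. Let $h_m=e^{-m\ell}/\mathbb E_ze^{-m\ell}$. Its relative entropy $D(m)=\mathbb E[h_m\ln h_m]=m\partial_m\Gamma-\Gamma$ is nondecreasing, and

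$$
\frac{\partial}{\partial m}\frac{c-b+a\Gamma}{m}=\frac{aD(m)-(c-b)}{m^2}. \tag{8}
$$

**Theorem 2.** *For admissible $\ell$, the function $\Psi$ is continuous. In the limit (2), $n^{-1}\ln Z\to\max_\Omega\Psi$ in probability. For every closed $\mathcal A$ and $\delta>0$, we have $n^{-1}\ln Z(\mathcal A)\le\max_{\mathcal A\cap\Omega}\Psi+\delta$ with probability tending to one.*

In particular, $\theta(w)$ concentrates on the set of maximizers of $\Psi$.

We begin the proof with a reduction. The function $\Gamma/m$ is uniformly Lipschitz in $m$. Restricting eq. (7) to $m\ge m_0$ therefore changes $\Psi$ by $O(m_0)$. For Lipschitz $\ell$, this proves joint continuity in $(c,\theta)$.

For two potentials bounded by $B$, the values of $\Gamma/m$ differ by at most $e^{2B}\mathbb E|\ell-\tilde\ell|$. An admissible $\ell$ lies between uniformly bounded Lipschitz potentials that agree with it unless $|s+s'|\le\delta$. Since $|s+s'|$ has the law of $|z|$, their functions $\Psi$ differ from that of $\ell$ by $O(\delta)$, uniformly. It thus suffices to treat Lipschitz $\ell$.

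Let $X_J$ consist of the columns $J$ of the input matrix. We use the standard bound $\mathbb P(\|X_J\|>\sqrt M+\sqrt K+v)\le e^{-v^2/2}$. Since $\ln\binom NK=O(M)$, with probability tending to one we have

$$
|U(w)-U(\tilde w)|\le{\rm const}\cdot M\,|w-\tilde w| \tag{9}
$$

for all $w,\tilde w$ supported on a common $J$.

### 3.2 Upper bound

Cover $\mathcal A\cap\Omega$ by finitely many open balls. Choose them so that on each ball some fixed $m$ satisfies

$$c-b+a\Gamma(\theta,m)\le m\Big(\max_{\mathcal A\cap\Omega}\Psi+\delta\Big).$$

For large $N$ these balls cover every attained $\theta(w)\in\mathcal A$. Fix one ball.

For each $J$, take a maximal $\delta$-separated set of unit vectors with $\theta(w)$ in the ball. It has at most $(3/\delta)^K$ points. Use copies of the same set for supports with the same $J\cap S$. Then $w_S$ takes only $e^{O(k)}=e^{o(n)}$ values on all these sets together. By eq. (9), the contribution of the ball is at most $e^{O(\delta M)}\sum e^{-U(w)}$, where the sum runs over these points.

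Condition on the marks, the labels and $X_S$. The conditional mean of $e^{-mU(w)}$ is $\prod_\mu\mathbb E_ze^{-m\ell}$, which depends on $w$ only through $w_S$. By Hoeffding's inequality and a union bound, all these products are at most $e^{M(\Gamma(\theta(w),m)+m\delta)}$ with probability tending to one.

The number of supports with $|J\cap S|=bk$ is at most

$$2^{|S|}\binom N{K-bk}\le e^{(c-b+o(1))n},$$

uniformly in $b$. Now apply $(\sum e^{-U})^m\le\sum e^{-mU}$ and Markov's inequality. This gives the upper bound up to $O(\delta)$, and $\delta$ is arbitrary.

### 3.3 Lower bound

We use the irrelevant components as a sparse superposition code [10]. Take an $M\times dB$ standard Gaussian matrix whose columns are divided into $d$ groups of size $B$. A word $v$ selects one column from each group. Let $z(v)\in\mathbb R^M$ be the sum of these columns divided by $\sqrt d$.

**Lemma 1.** *Let $\xi_\mu$ be i.i.d. and independent of the matrix. Suppose $d=o(M)$ and $M^{-1}d\ln B\to\rho$. Let $\ln h(\xi,z)$ be bounded, with $\mathbb E_zh=1$ and $D=\mathbb E[h\ln h]<\rho$. Then*

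$$W=B^{-d}\sum_v\prod_\mu h(\xi_\mu,z_\mu(v))$$

*satisfies $M^{-1}\ln W\to0$ in probability.*

*Proof.* We combine a planted model, as in ref. [4], with Frieze's use of concentration [11]. Let $\mathbb P^*$ have density $W$. It is a mixture over words $v^*$ of laws with i.i.d. rows, each row being tilted by $h(\xi_\mu,z_\mu(v^*))$. Fix $v^*$.

For a set $T$ of groups, let $t=|T|/d$, and let $z^T$ be the normalized sum of the columns of $v^*$ in $T$. Put

$$h^{[t]}(\xi,x)=\mathbb E_zh(\xi,\sqrt t\,x+\sqrt{1-t}\,z).$$

The Gaussian logarithmic Sobolev inequality [12], in its entropy decay form, gives $\mathbb E[h^{[t]}\ln h^{[t]}]\le tD$. Under the planted law, $(\xi_\mu,z^T_\mu)$ has density $h^{[t]}$ relative to its original law. There are only $2^d=e^{o(M)}$ sets $T$. Hoeffding's inequality therefore gives, with probability tending to one and for all $T$ at once,

$$\prod_\mu h^{[t]}(\xi_\mu,z_\mu^T)\le e^{M(tD+\delta)}\le B^{|T|}e^{\delta M}.$$

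Condition on $\xi$ and the columns of $v^*$. The left side is then the conditional mean of the term of any word that agrees with $v^*$ exactly on $T$. There are at most $B^{d-|T|}$ such words. Hence the conditional mean of $W$ is at most $2^de^{\delta M}$, and $\mathbb P^*(W\le e^{2\delta M})\to1$.

Also $\mathbb P^*(W<1/4)\le1/4$. Changing back to the original law gives $\mathbb P(W\ge1/4)\ge\frac12e^{-2\delta M}$ for every $\delta>0$ and large $M$.

Changing one row changes $\ln W$ by a bounded amount. By McDiarmid's inequality, deviations of order $M$ from the mean are exponentially unlikely. The preceding bound thus forces $\mathbb E\ln W\ge-o(M)$. Jensen's inequality gives $\mathbb E\ln W\le0$, and concentration finishes the proof. ∎

Fix $\theta$ with $0<b<\min(c,1)$, $0<Q<1$ and $R^2<Q\Lambda(b)$. Such points are dense in $\Omega$. Choose $w_S$ on the $\lfloor bk\rfloor$ largest teacher components, with the prescribed $Q$ and $R$. Form $d=K-\lfloor bk\rfloor$ groups of size $B=\lfloor(N-|S|)/d\rfloor$ in $S^c$, so that $\rho=(c-b)/a$.

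Each word $v$ defines a unit vector $w_v$, obtained by adding to $w_S$ the weight $\sqrt{(1-Q)/d}$ on each selected component. A cap of radius $\delta$ has measure at least $(\delta/3)^K$. By eq. (9),

$$Z\ge e^{-O(\delta M)-o(n)}\,Y(1),\qquad Y(m)=\sum_ve^{-mU(w_v)}.$$

Apply Lemma 1 to the matrix $(y^\mu x_l^\mu)_{l\notin S}$, with $\xi=(\omega,s)$ and $h=h_m$. Whenever $D(m)<\rho$, it gives

$$M^{-1}\ln Y(m)\to\rho+\Gamma(m).$$

If $D(1)<\rho$, this is the required bound. Otherwise let $m_0$ be the least solution of $D(m_0)=\rho$. Since $\ln Y$ is convex, extrapolating chords just below $m_0$ gives, in probability,

$$M^{-1}\ln Y(1)\ge\rho+\Gamma(m_0)+(1-m_0)\Gamma'(m_0)-o(1)=\frac{\rho+\Gamma(m_0)}{m_0}-o(1).$$

In both cases $n^{-1}\ln Z\ge\Psi(\theta)-O(\delta)-o(1)$. This proves Theorem 2. ∎

### 3.4 Averages over the training set

**Corollary 1.** *Let $\theta$ maximize $\Psi$, with the infimum in eq. (7) attained at $m$. Let $\psi$ be admissible and $\delta>0$. There is a neighborhood $\mathcal U$ of $\theta$ such that the posterior mass of*

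$$\Big\{\theta(w)\in\mathcal U,\ \ \Big|M^{-1}\sum_\mu\psi(\omega_\mu,s_\mu,s'_\mu)-\mathbb E[h_m\psi]\Big|>\delta\Big\}$$

*tends to zero in probability.*

*Proof.* Put $\bar\psi=\mathbb E[h_m\psi]$. For $\nu>0$, the upward deviation has mass at most

$$e^{-\nu M(\bar\psi+\delta)}Z_{\ell-\nu\psi}(\mathcal U)/Z_\ell.$$

Using the same $m$ in eq. (7) gives $\Psi_{\ell-\nu\psi}(\theta)\le\Psi_\ell(\theta)+a\nu\bar\psi+O(\nu^2)$. Choose $\nu$ small, then a small closed ball $\mathcal U$, and apply Theorem 2. For the downward deviation, replace $\psi$ by $-\psi$. ∎

## 4. Determination of the Pruning Threshold

### 4.1 Two scalar inequalities

For the activation (1), take $\ell=\beta[1-\Theta(s+s')]$. Use the variables $t=m\beta$, $r=R/\sqrt Q$ and $\gamma=\sqrt{Q/(1-Q)}$, with the evident limits at $Q=0,1$. Then $s=\sqrt Q\,u$, where $u$ has density

$$2\phi(u)\big[\kappa+\eta\Phi(ru/\sqrt{1-r^2})\big].$$

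For $r=\sqrt q$ this density is $2\phi P_q$. Put $p=\Phi(\gamma u)$ and $F_t=\frac12+\tanh(t/2)(\Phi-\frac12)$, so that $F_\beta=\kappa+\eta\Phi$. Then $\Gamma$ equals

$$
G(r,\gamma,t)=\mathbb E\ln[e^{-t}+(1-e^{-t})p]=\ln(1+e^{-t})+\mathbb E\ln F_t(\gamma u). \tag{10}
$$

For $r=\sqrt q$, pairing $u$ with $-u$ gives

$$
\partial_\gamma G=2\tanh\frac t2\int_0^\infty u\,\phi(u)\phi(\gamma u)\frac{P_q(u)-F_t(\gamma u)}{F_t(\gamma u)[1-F_t(\gamma u)]}\,du. \tag{11}
$$

At $t=\beta$ this has the sign of $\gamma_q-\gamma$. The next lemma shows that at any other temperature the student gains less from a relevant component.

**Lemma 2.** *Let $0<q<1$, $\sigma=P_q'/P_q$ and $I(q)=\mathbb E[\sigma(u)^2]/q$. Then $H'(q)=-I(q)/2$. If $\gamma,t>0$ and $\partial_\gamma G=0$, then $\partial_qG\le I(q)/2$, with strict inequality when $t\ne\beta$.*

*Proof.* Put $g(u)=(\ln F_t)'(\gamma u)$, so that $g'=-\gamma^2ug-\gamma g^2$. Integration by parts gives $\partial_\gamma G=\mathbb E[ug]=\mathbb E[\sigma g+g']$. Hence

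$$(1+\gamma^2)\,\partial_\gamma G=\mathbb E[\sigma g]-\gamma\,\mathbb E g^2.$$

Since $2q\,\partial_qP_q=uP_q'-P_q''$, another integration by parts gives $2q\,\partial_qG=\gamma\,\mathbb E[\sigma g]$. When $\partial_\gamma G=0$, these combine to give

$$
2q\,\partial_qG=\mathbb E\sigma^2-\mathbb E(\sigma-\gamma g)^2. \tag{12}
$$

The last term vanishes only if $P_q(u)$ is proportional to $F_t(\gamma u)$. The limits at $\pm\infty$ then force $t=\beta$. At $(\gamma,t)=(\gamma_q,\beta)$ the term does vanish, and $G=\ln(1+e^{-\beta})-H(q)$. This gives the formula for $H'$. ∎

**Lemma 3.** *We have $L''>0$ on $(0,1)$, with $L'(0+)=-\infty$ and $L'(1-)=1$. Consequently $0<b_*<c_*<L(1)=1$.*

*Proof.* By Lemma 2, $L'(b)=1-a\tau^2I(q)/2$ with $q=\Lambda(b)$. A change of variables gives

$$
I(q)=\frac{\eta^2\,\mathbb E\,v(\sqrt q\,z)}{\sqrt{2\pi(1-q)}},\qquad v=\frac{\phi}{F_\beta(1-F_\beta)}. \tag{13}
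$$

Let $\Xi=2\Phi-1$ and $x>0$. The function $1-\Xi^2-3\Xi\Xi'/(2x)$ vanishes at infinity and has derivative

$$\frac{\Xi'}{2x^2}\big[3(\Xi-x\Xi')-x^2\Xi\big].$$

This derivative is nonpositive, because $\Xi'$ decreases and so $\Xi-x\Xi'=\int_0^xu^2\Xi'(u)\,du\le x^2\Xi/3$. The function is therefore nonnegative. It follows that

$$(\ln v)'(x)=-x+\frac{2\eta^2\Xi\Xi'}{1-\eta^2\Xi^2}\le-x+\frac{2\Xi\Xi'}{1-\Xi^2}\le\frac x3.$$

Let a bar denote the average under the density proportional to $v(x)e^{-x^2/2q}$. Integration by parts gives

$$\overline{x^2}/q=1+\overline{x(\ln v)'}\le1+\overline{x^2}/3,$$

so $\overline{x^2}\le3q/(3-q)$. Therefore

$$(1-q)\frac{I'}{I}=\frac12+\frac{1-q}{2q}\,\overline{x(\ln v)'}\le\frac12+\frac{1-q}{2(3-q)}\le\frac23.$$

On the other hand, $1-q=2\int_0^\tau x^2\phi\,dx>\frac23\tau^3\phi(\tau)$, which gives $d\ln(1-q)/d\ln\tau<3$. Thus $d\ln(\tau^2I)/d\ln\tau>0$. Since $\tau$ decreases with $b$, we obtain $L''>0$.

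Finally, $\tau^2I\to\infty$ as $\tau\to\infty$. As $\tau\to0$, eq. (13) gives $\tau^2I=O(\tau^{1/2})$. ∎

### 4.2 Location of the maximizers

**Lemma 4.** *For the activation (1), the following hold.*

1. *If $c\ge c_*$, the unique maximizer of $\Psi$ is $\theta_*=(b_*,q_*,q_*)$, with $m=1$.*
2. *If $c<c_*$, every maximizer has $0<b<\min(b_*,c)$, $0<Q<1$ and $R=\sqrt{Q\Lambda(b)}$. Its infimum in eq. (7) is attained at a unique $m$, and $m<1$.*
3. *There is $c_1<c_*$ such that, for $c_1<c<c_*$, the maximizer is unique and has $R>q_*$.*

*Proof of 1.* Take $m=1$ in eq. (7). The Gibbs inequality gives $\mathbb E\ln F_\beta(\gamma u)\le-H(r^2)\le-H(\Lambda(b))$. Hence

$$
\Psi(\theta)\le c+a\ln(1+e^{-\beta})-aH(1)-c_*. \tag{14}
$$

Equality requires $b=b_*$, $r=\sqrt{q_*}$ and $\gamma=\gamma_*$, that is, $\theta=\theta_*$.

At $\theta_*$ we have $h_1=f(s+s')/P_{q_*}(u)$. Under this tilt, the event $s+s'<0$ has probability $\int2\phi(u)\kappa(1-p)\,du=\kappa$. Thus $D(1)=H(q_*)-H(1)$. By eq. (8), $m=1$ is the minimizer at $\theta_*$ exactly when $c\ge b_*+aD(1)=c_*$. In that case eq. (14) is an equality at $\theta_*$.

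*Proof of 2.* We first exclude $Q=1$ and $b=c$. For $t\le\beta$, the second derivative in $t$ of $\ln[e^{-t}+(1-e^{-t})p]$ is at least $e^{-\beta}p(1-p)$. Also

$$\mathbb E(1-p)=e(R),\qquad \mathbb E\,p(1-p)=\frac{\arccos Q}{2\pi}\ge\frac{\sqrt{1-Q}}{2\pi}.$$

With $a_0=ae^{-\beta}/4\pi$, it follows that

$$
\frac\Psi\beta\ge-a\,e(R)+\inf_{0<t\le\beta}\Big[\frac{c-b}t+a_0t\sqrt{1-Q}\Big]. \tag{15}
$$

Equality holds if $Q=1$ or $b=c$. The function $e$ is Lipschitz on the relevant range, since $R^2\le\Lambda(c)<1$.

If $Q=1$ and $b<c$, keep $b$ and $r$ and set $Q=1-\delta^2$. In eq. (15) this gains order $\delta$ and loses $O(\delta^2)$.

If $b=c$, then $\Psi/\beta\le-a\,e(\sqrt{\Lambda(c)})$. Relative to this value, the point $b=c-\delta$, $r=\sqrt{\Lambda(b)}$, $Q=1-\delta$ gains order $\delta^{3/4}$ and loses $O(\delta)$.

So every maximizer has $b<c$ and $Q<1$. There $D$ is strictly increasing, and the minimizing $m$ is unique by eq. (8).

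Next we exclude $b=0$ and $Q=0$. In either case $\mathbb Ep=1/2$, so Jensen's inequality gives $\Psi\le\Psi(0,0,0)$. Compare with $r=\sqrt{\Lambda(b)}$ and $\gamma=\delta r$, for small $b$ and a small fixed $\delta$. The minimizing $t$ stays bounded away from zero. Since $\mathbb Eu=\eta r\sqrt{2/\pi}$, Taylor expansion of eq. (10) gives

$$G(r,\gamma,t)-G(0,0,t)\ge\delta'\Lambda(b)$$

for some $\delta'>0$. As $\Lambda(b)/b\to\infty$, this gain outweighs the cost $b$.

For $\gamma>0$, pairing $u$ with $-u$ shows that $G$ is strictly increasing in $r$. So a maximizer has $r=\sqrt{\Lambda(b)}$ and is interior in $(b,\gamma)$. The envelope theorem applies because the minimizing $t$ is unique. It gives

$$
\partial_\gamma G=0,\qquad a\Lambda'(b)\,\partial_qG=1. \tag{16}
$$

Suppose $t=\beta$. Then eq. (11) gives $\gamma=\gamma_q$, and eq. (12) gives $L'(b)=0$. So $\theta=\theta_*$ with $m=1$, which requires $c\ge c_*$. Hence $t<\beta$. Lemma 2 now gives $L'(b)<0$, that is, $b<b_*$.

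*Proof of 3.* As $c\uparrow c_*$, continuity shows that the maximizers tend to $\theta_*$ and their values of $t$ tend to $\beta$. Consider

$$V_t(b,\gamma)=-b+aG(\sqrt{\Lambda(b)},\gamma,t).$$

At $(b_*,\gamma_*,\beta)$, the numerator in eq. (11) vanishes and has negative derivatives in $\gamma$ and $t$. Hence $\partial_\gamma^2G<0$ and $\partial_t\partial_\gamma G<0$ there. Also $\max_\gamma V_\beta={\rm const}-L(b)$, so the Hessian of $V_\beta$ there is negative definite by Lemma 3.

For $t$ near $\beta$, the function $V_t$ is thus strictly concave on a fixed neighborhood of $(b_*,\gamma_*)$. It has a smooth critical point $(b(t),\gamma(t))$ there. Lemma 2 gives $b(t)\le b_*$ on both sides of $\beta$, so $b'(\beta)=0$. Then

$$\gamma'(\beta)=-\partial_t\partial_\gamma G/\partial_\gamma^2G<0.$$

Consequently $R=\gamma\sqrt{\Lambda(b)/(1+\gamma^2)}$ exceeds $q_*$ for $t$ slightly below $\beta$.

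For uniqueness, let $\theta_1$ be a maximizer with parameter $t_1$. By eq. (16) and strict concavity, any other candidate $\theta_2$ in the neighborhood has

$$\Psi(\theta_2)\le\frac\beta{t_1}[c+V_{t_1}(\theta_2)]<\frac\beta{t_1}[c+V_{t_1}(\theta_1)]=\Psi(\theta_1).\qquad∎$$

Take $K=|S|$, so that the posterior is the true one given $|S|$. Theorem 2 and eq. (14) then show that the mutual information between the teacher and the data is $(c_*+o(1))n$. Since $\ln\binom NK\sim cn$, this gives the interpretation of $c_*$ stated in section 1.

### 4.3 From the free energy to the vote

The free energy describes one posterior sample, whereas the SBC depends on the whole posterior. We bridge the two with the harmonic mean identity of leave-one-out cross-validation [13].

For a test example $(x,y)$, let $A=\langle\Theta(y\,w\cdot x)\rangle$ be the share of the vote received by its label. For a maximizer $\theta$, put $p=\Phi(\gamma\,y\,w^{(b)}\cdot x)$. The limiting law of $p$ has a positive density on $(0,1)$.

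**Lemma 5.** *Suppose that $\theta(w)\to\theta$ in probability along a subsequence. With $\lambda=\kappa/\eta$, every limit law of $(p,A)$ along it satisfies*

$$
\mathbb E[A\mid p]=p,\qquad
\mathbb E\Big[\frac1{\lambda+A}\,\Big|\,p\Big]=\frac{p(1+\lambda)^{m-1}+(1-p)\lambda^{m-1}}{p(1+\lambda)^m+(1-p)\lambda^m}. \tag{17}
$$

*Proof.* By Theorem 2, $\theta$ is a maximizer, so $R=\sqrt{Q\Lambda(b)}$. We first show, for any sequence of vectors, that

$$
\theta(w)\to\theta\quad\Longrightarrow\quad|w_S-\sqrt Q\,w^{(b)}|\to0. \tag{18}
$$

The teacher's squared mass on $J\cap S$ is at least $R^2/Q-o(1)=\Lambda(b)-o(1)$. Suppose $J$ misses $\delta k$ components of the support of $w^{(b)}$. Comparing the union and the intersection of the two sets gives

$$2\Lambda(b)\le\Lambda(b+\delta)+\Lambda(b-\delta)+o(1).$$

Strict concavity forces $\delta\to0$. Hence $w_S\cdot w^{(b)}\to R/\sqrt{\Lambda(b)}=\sqrt Q$, which proves eq. (18). Integrating over $x_{S^c}$ now gives $\mathbb E[A\mid p]=p$.

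Add the test example to the training set. This changes the posterior by a bounded factor, so $\theta(w)$ still tends to $\theta$. Write $\Theta_\mu=\Theta(y^\mu w\cdot x^\mu)$. Since $f\propto\lambda+\Theta$,

$$\Big\langle\frac1{\lambda+\Theta_{M+1}}\Big\rangle_{M+1}=\frac1{\lambda+A}.$$

For Lipschitz $\chi$, exchangeability gives

$$
\mathbb E\frac{\chi(p)}{\lambda+A}=\mathbb E\Big\langle\frac1{M+1}\sum_{\mu\le M+1}\frac{\chi(p_\mu)}{\lambda+\Theta_\mu}\Big\rangle_{M+1}. \tag{19}
$$

By eq. (18) and $\|X_S\|=O(\sqrt M)$, we may replace $p_\mu$ by $\Phi(s_\mu/\sqrt{1-Q})$. The summand is then admissible. Corollary 1, with $h_m\propto(\lambda+\Theta)^m$, gives eq. (17). ∎

We also need the second moment. Let $\zeta$ be the cosine of the angle between $w_{S^c}$ and $w'_{S^c}$. Under the hypothesis of Lemma 5, $w\cdot w'=Q+(1-Q)\zeta+o(1)$. Integrating over $x_{S^c}$ gives

$$
\mathbb E[\chi(p)A^2]=\mathbb E[\chi(p)\langle\mathcal N_\zeta(p)\rangle]+o(1). \tag{20}
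$$

Here $\mathcal N_\zeta(p)$ is the probability that two standard normals with correlation $\zeta$ are both below $\Phi^{-1}(p)$.

*Proof of Theorem 1, part 2.* Lemma 4 gives $\theta(w)\to\theta_*$ and $m=1$. The second identity in eq. (17) becomes

$$\mathbb E[(\lambda+A)^{-1}\mid p]=(\lambda+p)^{-1}.$$

This is equality in Jensen's inequality, so $A-p\to0$ in probability. Hence $\epsilon^{\rm SBC}\to\mathbb P(p<1/2)=\epsilon_*$.

Mehler's formula gives $\mathcal N_\zeta(p)=p^2+\sum_{j\ge1}a_j(p)^2\zeta^j$, with $a_2(p)\ne0$ for $p\ne1/2$. Every $\langle\zeta^j\rangle$ is nonnegative. So eq. (20) forces $\mathbb E\langle\zeta^2\rangle\to0$, and $w\cdot w'\to q_*$.

*Part 1.* Reveal $|S|$ to the learner. The true posterior is then exactly that of the SBC with $K=|S|$. Since $1>c_*$, part 2 shows that the optimal error tends to $\epsilon_*$. It also shows that the true predictive probability $\pi(x)$ of the label $+1$ satisfies $\pi(x)-P_{q_*}(w^{(b_*)}\cdot x)\to0$.

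*Part 3.* Suppose $\epsilon^{\rm SBC}\to\epsilon_*$ along a subsequence. The excess error of a rule is the integral of $|2\pi-1|$ over the event that it disagrees with the Bayes rule. The SBC must therefore agree with $y_*={\rm sign}(w^{(b_*)}\cdot x)$ with probability tending to one.

By Lemma 4 and compactness, all maximizers have $b\le\bar b$ for some $\bar b<b_*$. Let $T$ be $S$ minus the support of $w^{(\bar b)}$. By eq. (18), $\mathbb E\langle|w_T|^2\rangle\to0$.

Let $V=\langle{\rm sign}(w\cdot x)\rangle$, and let $\tilde V$ be the same average with $x_T$ set to zero. Then $\mathbb E|V-\tilde V|\to0$, and so $\mathbb E[|\tilde V|-\tilde Vy_*]\to0$. Writing $\bar y$ for the average of $y_*$ over $x_T$, we obtain

$$\mathbb E\big[|\tilde V|(1-|\bar y|)\big]\to0.$$

The squared norm of $w^{(b_*)}$ on $T$ tends to $1-\Lambda(\bar b)/q_*>0$. Hence $1-|\bar y|$ is bounded away from zero in probability, and $V\to0$. But

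$$\mathbb E[V\,{\rm sign}(w_o\cdot x)]=\frac2\pi\,\mathbb E\langle\arcsin R\rangle$$

stays bounded away from zero, because all maximizers have $R>0$. This contradiction proves $\liminf\epsilon^{\rm SBC}>\epsilon_*$.

Finally, suppose that $\theta(w)$ and $w\cdot w'$ converge to constants along a subsequence. Then so does $\zeta$, and $\mathbb E[A^2\mid p]=\mathcal N_\zeta(p)$ in the limit. Consider

$$\lim_{p\to0}\frac1p\,\mathbb E\Big[\frac A{\lambda+A}\,\Big|\,p\Big].$$

If $\zeta=1$, then $A\in\{0,1\}$ and this limit is $1/(1+\lambda)$. If $\zeta<1$, then $\mathcal N_\zeta(p)=o(p)$ and the limit is $1/\lambda$. However, eq. (17) gives $(1+\lambda)^{m-1}\lambda^{-m}$. This lies strictly between the two values because $0<m<1$, a contradiction. ∎

### 4.4 The vote in the broken phase

Equation (17) concerns one value of $\lambda$. A small perturbation, in the spirit of ref. [14], supplies an interval of values. Mark each training example independently with probability $\varepsilon$. In the likelihood factor $\lambda+\Theta$ of each marked example, replace $\lambda$ by an independent uniform number in $[1,2]$.

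**Theorem 3.** *Let $c<c_*$, and suppose that $\Psi$ has a unique maximizer, as it does for $c_1<c<c_*$. For the perturbed posterior, take the limit (2) and then $\varepsilon\to0$. Every resulting limit law of $(p,A)$ satisfies*

$$
\mathbb P(A<v\mid p)=\frac1{\pi m}\arg\big[p(1-v)^m+(1-p)v^me^{i\pi m}\big],\qquad0<v<1. \tag{21}
$$

*The error of the majority vote therefore tends to $(\pi m)^{-1}\mathbb E\arg[p+(1-p)e^{i\pi m}]$. Here $p=\Phi(\gamma u)$, and $u$ has density $2\phi P_{\Lambda(b)}$.*

Equation (21) is Lamperti's generalized arcsine law [15].

*Proof.* The perturbed potential is admissible. The expression in eq. (7) changes by a constant plus $O(\varepsilon)$, uniformly in $(\theta,m)$. So its maximizers and their Parisi parameters tend to $(\theta,m)$ as $\varepsilon\to0$.

Repeat eq. (19) with the extra weight $\varepsilon^{-1}\mathbf 1\{\text{marked}\}\,\chi_1(\lambda_\mu)$, for bounded $\chi_1$. For fixed $\varepsilon$, cover the maximizers by finitely many of the neighborhoods in Corollary 1. In the limiting averages, the factor $\varepsilon^{-1}$ cancels the probability of marking. The marked rows of $X_S$ have norm $(1+o(1))\sqrt{\varepsilon M}$, so the error from replacing $p_\mu$ also vanishes in the iterated limit.

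The mark of the test example is independent of $(p,A)$. Thus eq. (17) holds for almost every $\lambda\in[1,2]$, and by analyticity for all $\lambda>0$. Integrating in $\lambda$ and matching at infinity gives

$$\mathbb E[\ln(\lambda+A)\mid p]=m^{-1}\ln[p(1+\lambda)^m+(1-p)\lambda^m].$$

Continue both sides to the upper half-plane and let $\lambda\to-v+i0$. The imaginary parts show that $\mathbb P(A<v\mid p)+\frac12\mathbb P(A=v\mid p)$ equals the right side of eq. (21). That side is continuous in $v$, so there are no atoms in $(0,1)$. ∎

## 5. Application to Gibbs Learning

The SBC averages over supports, so its prediction still involves all $N$ components. A Gibbs sample reads only $K$ of them. For dense teachers, a tuned potential is known to give a single perceptron with Bayesian performance [16]. In the sparse limit, a tuned activation achieves this with the fewest possible components.

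**Theorem 4.** *Let the teacher use the activation (1), and take the limit (2).*

1. *Suppose the student also uses eq. (1). Then $\epsilon^{\rm Gibbs}\to e(q_*)$ for $c\ge c_*$, while $\limsup\epsilon^{\rm Gibbs}<e(q_*)$ for $c_1<c<c_*$. For every $c$, $\liminf\epsilon^{\rm Gibbs}>\epsilon_*$.*
2. *Suppose a classifier reads only a set of at most $(b+o(1))k$ components, chosen from the training data, where $b\le1$. Its error has limit inferior at least $e(\sqrt{\Lambda(b)})$. This exceeds $\epsilon_*$ when $b<b_*$.*
3. *Suppose the student uses the activation $\tilde f(u)=\kappa+\eta\Phi(\gamma_*u)$, which depends on $a$ and $\kappa$. Then $\epsilon^{\rm Gibbs}\to\epsilon_*$ for every $c\ge b_*$.*

*Proof.* Since $\epsilon^{\rm Gibbs}=\mathbb E\langle e(R)\rangle$, part 1 follows from Theorem 2 and Lemma 4. For its last claim, note that every maximizer has $R^2=Q\Lambda(b)<q_*$.

For part 2, reveal the teacher. The best rule reading a set $J$ has error $e(|w_{o,J}|)$, and $|w_{o,J}|^2\le\Lambda(b)+o(1)$.

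For part 3, apply Theorem 2 to $\ell=-\ln\tilde f(s+s')$. We have

$$\mathbb E_z\tilde f(s+s')=F_\beta(\tilde\gamma u),\qquad\tilde\gamma=\frac{\gamma_*\sqrt Q}{\sqrt{1+\gamma_*^2(1-Q)}}.$$

As in eq. (14), taking $m=1$ gives $\Psi\le c-b_*-aH(q_*)$. Equality requires $b=b_*$, $r=\sqrt{q_*}$ and $\tilde\gamma=\gamma_*$. The last condition means $Q=1$.

The point $(b_*,1,\sqrt{q_*})$ belongs to $\Omega$ when $c\ge b_*$. There $\Gamma=-mH(q_*)$, so equality holds. This point is thus the unique maximizer, and $R\to\sqrt{q_*}$. ∎

The improvement is largest when examples are scarce. As $a\to0$, the condition $a\tau^2I(q_*)=2$, together with $I(0)=2\eta^2/\pi$, gives

$$c_*\sim a\,[\ln2-h_2(\kappa)],\qquad \ln b_*\sim-\frac{\pi}{2a\eta^2}.$$

The SBC then needs only a fraction of order $a$ of the teacher's number of active components. The softened Gibbs classifier needs an exponentially small fraction.

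## 6. Summary

For a Gauss–Bernoulli teacher with a noisy step activation, we have found two exact limits on pruning in the sparse limit (2). The SBC remains Bayes optimal down to $c_*k$ active components and no further, and replica symmetry breaks at the same point. Any optimal classifier must read at least $(b_*-o(1))k$ components, and Gibbs learning with a softened activation attains this bound. In this limit, the displaced minimum of the Gibbs error observed in ref. [1] occurs in the broken phase.

These results concern the exact posterior, and we make no claim about efficient algorithms or about fixed $C_{\rm t}>0$. Two questions remain open: whether the maximizer is unique for all $c<c_*$, and whether eq. (21) holds without the perturbation.
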